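# Designing Near-Optimal Oblivious Routing for Datacenter Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal oblivious routing for hose traffic is described by a linear program whose size $M$ is proportional to the number of commodities times the number of links. Chitavisutthivong, So-In and Supittayapornpong proved that this program has an automorphism-invariant optimum and passed the reduced program to a general-purpose solver. We strengthen both steps. We first recast the problem as a single-commodity flow problem with a max–sum–max objective. We then reduce it exactly by its coarsest equitable partition, which is found in time $O(M\log M)$. The reduced size $N$ is at most twice the size obtained from automorphisms, and it is constant on some networks with no nontrivial automorphism. Our main result is a deterministic algorithm that solves the reduced problem within a factor $1+\varepsilon$ in time $(N+|\mathcal N|)^{1+o(1)}\varepsilon^{-2}$, where $|\mathcal N|$ is the number of nodes, provided that the capacities and $1/\varepsilon$ are polynomially bounded. The algorithm needs no symmetry and allows one-way links and general packing constraints on traffic. For fixed $\varepsilon$, its total time $M^{1+o(1)}$ is worst-case optimal, up to the $o(1)$, among algorithms that list the routing.**

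## I. Introduction

An oblivious routing fixes in advance how each source splits its traffic to each destination. It suits datacenter networks because it needs neither traffic measurement nor reconfiguration. Its quality is the largest link congestion over all admissible traffic matrices. In the standard *hose* model, these are the matrices that respect the sending and receiving capacity of every node.

Duality turns the design problem into a linear program [3], [4], but the program is large. It has a variable for every commodity and link, so its size is cubic in the number of switches even in a sparse network. Supittayapornpong et al. [2] used automorphisms to shrink a robust formulation. Chitavisutthivong, So-In and Supittayapornpong [1] combined the two ideas. Their main theorem states that the linear program has an automorphism-invariant optimal solution, so one variable per orbit suffices. Ramakanth and Modiano [5] recently used the same tools for sparse traffic and constructed optimal routings on tori. For general topologies, the reduced program is still left to a general-purpose solver, whose time bound is at least quadratic in the number of variables [6].

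Almost-linear-time approximation schemes exist for neighboring problems. Young [7] treats explicit packing, covering and facility-location programs, which have no flow conservation constraints. Sherman [8] and Chen, Graur and Sidford [9] treat multicommodity flow for one fixed traffic matrix, where the load of a link is a sum with one term per commodity. In oblivious routing, the load of a link is itself the value of a transportation problem. Moreover, symmetry reduction couples many variables of the same commodity. This leaves a question: *Can near-optimal oblivious routing be designed in about the time needed to write down the reduced program?*

We answer this question affirmatively for polynomially bounded data. To our knowledge, no almost-linear bound was known even for the unreduced program. The paper makes three contributions.

- We reformulate the problem as a single-commodity flow problem and extend the invariance theorem of [1] from orbits to all equitable partitions (Theorems 1 and 2). This reduction is exact and requires no isomorphism computation.
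- We solve the reduced problem within a factor $1+\varepsilon$ in almost-linear time, with an $\varepsilon^{-2}$ dependence on the accuracy (Theorems 3 and 4). This is the main result.
- We exhibit networks on which the program of [1] has $\Theta(M)$ variables and ours has $O(1)$. We also exhibit networks on which every near-optimal routing has $\Omega(M/\log^3M)$ nonzero shares (Propositions 1 and 2).

The reduction adapts the color-refinement method of Grohe, Kersting, Mladenov and Selman [10]. The algorithm follows Chen et al. [11] in decreasing a Karmarkar-type potential [13] along minimum-ratio cycles, and it uses the data structure of [12] as a black box. The new ingredient is a potential with a barrier for every intermediate sum and maximum of the objective, weighted by the number of variables beneath it. These barriers pay for the gradient updates that a non-separable objective causes.

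The almost-linear algorithm is approximate, and an exact optimum still requires solving the reduced linear program. Our general model contains directed two-commodity flow, which at high accuracy is as hard as general linear programming [14].

Section II gives the model and Section III the flow formulation. Section IV reduces the formulation, and Section V solves it. Section VI evaluates the bounds analytically, and Section VII concludes.

## II. System Model

The model contains that of [1] as a special case.

### A. Network model

A network is a directed graph with node set $\mathcal N$, link set $\mathcal L$ and no isolated nodes. Link $e$ has capacity $C_e>0$. A subset $\mathcal P\subseteq\mathcal N$ of the nodes is routing-incapable. Links need not come in opposite pairs.

### B. Traffic model

A commodity is a pair $k=(u,v)$ of distinct nodes, and $\mathcal C\neq\emptyset$ is the set of commodities. Traffic is limited by a set $\mathcal R$ of *budgets*:

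$$\mathcal T=\Big\{t\in\mathbb R_+^{\mathcal C}:\ \sum_{k\in\mathcal C}A_{rk}t^k\le1\quad\forall r\in\mathcal R\Big\}.$$

Here $A$ is a nonnegative matrix with no zero row or column.

In the *hose model* of [1], each node $u$ of a set $\mathcal H$ has a capacity $H_u>0$, and $\mathcal C$ consists of all ordered pairs of distinct nodes of $\mathcal H$. Node $u$ has a sending budget with entries $1/H_u$ on the commodities $(u,\cdot)$. It also has a receiving budget with entries $1/H_u$ on the commodities $(\cdot,u)$. One more budget, on the total traffic, gives the model of [5].

### C. Routing model

A link is *permitted* for $k=(u,v)$ unless it enters $u$, leaves $v$, or enters a node of $\mathcal P\setminus\{v\}$. Let $\mathcal L^k$ be the set of links that lie on a $u$–$v$ walk of permitted links. We assume that $\mathcal L^k\ne\emptyset$ for every $k$.

A *routing* $f$ gives each commodity $k=(u,v)$ a nonnegative unit $u$–$v$ flow $(f^k_e)_e$ supported on $\mathcal L^k$. The values $f_e^k$ are its *shares*. Permitted links outside $\mathcal L^k$ could carry only cycles, so excluding them does not affect the optimum.

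### D. Oblivious routing formulation

The congestion of a routing and the optimal congestion are

$$\eta(f)=\max_{e\in\mathcal L}\ \max_{t\in\mathcal T}\ \sum_{k\in\mathcal C}\frac{t^kf^k_e}{C_e},\qquad \eta^*=\min_f\eta(f).\tag{1}$$

Let $M$ be $|\mathcal L|$ times the number of nonzero entries of $A$. In the hose model, $M=2|\mathcal C||\mathcal L|$.

We call the data *polynomially bounded* if $|\mathcal R|$, the capacities $C_e$, the nonzero entries of $A$ and the accuracy $\varepsilon$ all lie between $|\mathcal N|^{-O(1)}$ and $|\mathcal N|^{O(1)}$. Running times count arithmetic operations, including powers and logarithms.

## III. Flow Formulation

This section moves all interaction between commodities into the objective, so that only flow conservation remains as a constraint.

**Definition 1.** *A* nested flow instance *consists of a directed multigraph with arc set $\mathcal A$, vertex supplies $b_i$ and arc coefficients $c_\alpha>0$. The arcs are partitioned into nonempty* accounts*, and the accounts are partitioned into nonempty* links*. Each connected component has one source ($b_i>0$), one sink ($b_i<0$) and total supply zero. Every arc lies on a source–sink walk.*

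*A* flow *is a vector $x\in\mathbb R_+^{\mathcal A}$ with net outflow $b_i$ at each vertex $i$. The goal is to find a flow minimizing*

$$U(x)=\max_{\text{links }e}\ \sum_{\text{accounts }j\in e}\ \max_{\alpha\in j}\ c_\alpha x_\alpha .\tag{2}$$

The *full instance* of a network has one copy of $\mathcal N$ for each commodity $k=(u,v)$, with supply $1$ at $u$ and $-1$ at $v$. For every $e\in\mathcal L^k$ and every budget $r$ with $A_{rk}>0$, this copy has an arc $(k,e,r)$ with the endpoints of $e$. The arc has coefficient $1/(A_{rk}C_e)$ and belongs to account $(e,r)$ of link $e$. Isolated vertices and empty accounts and links are discarded.

The full instance has at most $M$ arcs and is built in time $O(M)$. In the hose model, each share is split between a *sending arc*, charged to the source, and a *receiving arc*, charged to the destination.

**Lemma 1.** *For every link $e$ and routing $f$,*

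$$\max_{t\in\mathcal T}\sum_k\frac{t^kf_e^k}{C_e}=\min\ \sum_r\max_k\frac{x_{(k,e,r)}}{A_{rk}C_e},$$

*where the minimum is over nonnegative splittings $f^k_e=\sum_rx_{(k,e,r)}$ among the arcs of the full instance.*

*Proof:* As in [1], [3], linear programming duality shows that the left side equals

$$\min\Big\{\sum_rz_r:\ z\ge0,\ \ \sum_rA_{rk}C_ez_r\ge f^k_e\ \ \forall k\Big\}.$$

Any splitting gives the feasible point $z_r=\max_kx_{(k,e,r)}/(A_{rk}C_e)$, with $z_r=0$ for an empty account. Conversely, if $z$ is feasible, each $f_e^k$ can be split into parts $x_{(k,e,r)}\le A_{rk}C_ez_r$. ■

**Theorem 1.** *The full instance has optimum $\eta^*$. Each flow $x$ gives a routing $f_e^k=\sum_rx_{(k,e,r)}$ with $\eta(f)\le U(x)$.*

*Proof:* Merging or splitting parallel arcs preserves conservation, so the flows are exactly the splittings of routings. Lemma 1 gives $\eta(f)\le U(x)$. Equality holds when the best splitting is chosen on every link. ■

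## IV. Scalable Flow Formulation

This section shrinks the full instance without changing its optimum. The averaging argument of [1] uses a group, but equal counts are enough, as observed for general linear programs in [10].

### A. Equitable partitions

An instance has four structure maps. Three send an arc to its tail, its head and its account. The fourth sends an account to its link.

**Definition 2.** *An* equitable partition *divides each of the sets of vertices, arcs, accounts and links into classes such that:*

1. *Supplies and coefficients are constant on classes.*
2. *For each structure map $\tau$ and each class $Y$ of its domain, $\tau(Y)$ is a class, and all elements of $\tau(Y)$ have the same number of preimages in $Y$.*

The *quotient* has the classes as its elements, with the induced structure maps. The supply of a vertex class is the sum of the supplies of its members. An arc class $Y$ with common coefficient $c_Y$, account class $Z$ and link class $E$ receives the coefficient

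$$\hat c_Y=\frac{c_Y\,|Z|}{|Y|\,|E|}.$$

We write $\hat U$ for the objective of the quotient.

### B. Partition-invariant optimal solution

**Lemma 2.** *The quotient is a nested flow instance with the same optimum as the original. Each of its flows $\hat x$ lifts to a flow $x_\alpha=\hat x_Y/|Y|$, $\alpha\in Y$, with $U(x)=\hat U(\hat x)$.*

*Proof:* Consider the lift first. A vertex of class $X$ is the tail of $|Y|/|X|$ arcs from each class $Y$ with tail $X$, and likewise for heads. Its net outflow is therefore that of $X$ divided by $|X|$, which is its supply.

An account of class $Z$ meets every arc class $Y$ that maps to $Z$, so its maximum in (2) is $\max_Yc_Y\hat x_Y/|Y|$. A link of class $E$ has $|Z|/|E|$ accounts from each class $Z$ that maps to $E$. Hence $U(x)=\hat U(\hat x)$.

Conversely, let $x$ be any flow and put $z_j=\max_{\alpha\in j}c_\alpha x_\alpha$. Summing the conservation constraints over each vertex class shows that $\hat x_Y=\sum_{\alpha\in Y}x_\alpha$ is a flow of the quotient. Every account of $Z$ holds $|Y|/|Z|$ arcs of $Y$, so

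$$\hat c_Y\hat x_Y\le\frac1{|E|}\sum_{j\in Z}z_j .$$

Maximize over $Y$ and sum over the classes $Z$ that map to $E$. The right side becomes the average of $\sum_{j\in e}z_j$ over $e\in E$, which is at most $U(x)$. Thus $\hat U(\hat x)\le U(x)$.

It remains to check Definition 1. If a vertex class meets a component $D$ of the original graph, then so does every incident arc class, by condition 2. Each component of the quotient is therefore the image of one original component. It inherits a unique source, a unique sink and the required walks. Its supplies sum to zero because a flow exists. ■

**Theorem 2.** *For every equitable partition of the full instance, some optimal flow is constant on the arc classes. The coarsest equitable partition and its quotient can be computed in time $O(M\log M)$. If this quotient has $N$ arcs, then an exactly optimal routing is obtained from a linear program with $O(N)$ variables, constraints and nonzero entries. In the model of [1], $N$ is at most twice the number of share variables in the automorphism-invariant program [1, (8)].*

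*Proof:* The first claim follows by lifting an optimal flow of the quotient.

Form a digraph on all elements of the instance, with a labeled edge from each element to its image under each structure map. Color the elements by type, supply and coefficient. The equitable partitions are exactly the stable refinements of this coloring. Color refinement finds the coarsest one, which all others refine, in time $O(M\log M)$ [15].

Introducing one variable per account and one for the outer maximum turns the quotient into a linear program of size $O(N)$. Lemma 2 and Theorem 1 convert its optimum into an optimal routing.

Finally, an automorphism in the sense of [1] is a node permutation that preserves links, link capacities, node types and node capacities. It permutes the elements of the full instance, commutes with the structure maps, and preserves $b$ and $c$. A map that commutes with a group action sends each orbit onto an orbit, with fibers of equal size. Hence the orbits of any group of automorphisms form an equitable partition. Each orbit of shares gives at most two orbits of arcs. ■

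For the orbit partition, the resulting shares and account maxima are automorphism-invariant. The account maxima are the quantities $H_u\beta^u_e$ and $H_u\gamma^u_e$ of [1]. Thus [1, Theorem 2] is a special case of Theorem 2.

### C. Representative commodities

When automorphisms are already known, the full instance need not be built.

**Lemma 3.** *In the hose model, let $\hat\Phi$ generate a group of automorphisms, and let $\hat{\mathcal C}$ contain one commodity from each orbit. In time $O((|\hat\Phi||\mathcal H|+|\hat{\mathcal C}|)|\mathcal L|)$, one can build a nested flow instance with optimum $\eta^*$ and at most $2|\hat{\mathcal C}||\mathcal L|$ arcs. Copying any of its flows to the other commodities by automorphisms gives a routing whose congestion is at most the value of that flow.*

*Proof:* Find the orbits of commodities, of links and of pairs $(e,r)$ by graph search along the generators, as in [1]. Build only the components of the commodities in $\hat{\mathcal C}$. If the account and link of an arc $\alpha$ lie in the orbits $Z$ and $E$, place $\alpha$ in account $Z$ of link $E$, with coefficient $c_\alpha|Z|/|E|$. This takes the stated time.

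An invariant optimal flow has equal account maxima on each orbit $Z$, so its restriction has value at most $\eta^*$. Conversely, copy a flow of the new instance to each commodity by any group element that carries the representative to it. Every arc in an account of $Z$ is then a copy of an arc placed in $Z$. Every link of $E$ has $|Z|/|E|$ accounts in $Z$. So the value does not increase, and Theorem 1 applies. ■

## V. Almost-Linear-Time Design

This section solves an arbitrary nested flow instance with $N$ arcs, whose optimum we again call $\eta^*$. Let $n\ge\max\{N,3\}$ be such that the coefficients, the nonzero $|b_i|$ and $\varepsilon$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Loops can be given zero flow, so we assume there are none. A *circulation* is a vector $\Delta\in\mathbb R^{\mathcal A}$, of arbitrary signs, with zero net outflow at every vertex. For positive $\ell$, write $\|\Delta\|_\ell=\sum_\alpha\ell_\alpha|\Delta_\alpha|$.

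We start from a positive flow $x^\circ$. In a component with supply $b$ and $N'$ arcs, fix a spanning out-tree from the source and a spanning in-tree to the sink. For each arc, send $b/N'$ along the first tree to its tail, across the arc, and along the second tree to the sink. Subtree sums give $x^\circ$ in time $O(N)$, and $b/N'\le x_\alpha^\circ\le3b$.

Every flow puts at least $b/N'$ on some arc of the component, so $\eta^*\ge n^{-O(1)}$. We can therefore compute a number $R$ with $1\le R\le n^{O(1)}$ and $U(x^\circ)\le R\eta^*$.

### A. Potential function

The algorithm runs in stages. A stage has an accuracy $\theta$ with $\varepsilon/16\le\theta\le1/4$ and the parameters

$$p=\Big\lceil\frac{2\ln n}{\theta}\Big\rceil,\qquad K=\frac{10N}{\theta},\qquad \xi=\frac\theta R\min_\alpha x^\circ_\alpha .$$

For a flow $x$, let $\operatorname{mix}(x)=(1-\theta/R)x+(\theta/R)x^\circ$. This flow is at least $\xi$ on every arc. By convexity, $U(\operatorname{mix}(x))\le U(x)+\theta\eta^*$.

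A *group* is a single arc, an account, a link, or the whole set $\mathcal A$. We view each group $\nu$ as a set of arcs and regard groups of different levels as distinct. Thus $\sum_\nu|\nu|=4N$. Replacing each maximum in (2) by a $p$-norm gives the group values

$$V_\alpha=c_\alpha x_\alpha,\qquad V_j=\Big(\sum_{\alpha\in j}V_\alpha^p\Big)^{1/p},\qquad V_e=\sum_{j\in e}V_j,\qquad V=V_{\mathcal A}=\Big(\sum_eV_e^p\Big)^{1/p}.$$

Each $V_\nu$ is convex, nondecreasing and homogeneous of degree one. Moreover,

$$V_\nu\le V,\qquad U\le V\le N^{2/p}U\le\exp(\theta)\,U.\tag{3}$$

For positive $x$, define

$$\Psi(x)=K\ln\frac{V(x)}{\eta^*}+\sum_\nu|\nu|\ln\frac{V(x)}{V_\nu(x)}+\sum_\alpha\frac\xi{x_\alpha}.\tag{4}$$

On flows, all three terms are nonnegative by (3). The gradient of $\Psi$ does not involve $\eta^*$. It equals $g=a-\ell$, where

$$a_\alpha=(K+4N)\,\partial_\alpha\ln V,\qquad \ell_\alpha=\sum_{\nu\ni\alpha}|\nu|\,\partial_\alpha\ln V_\nu+\frac{\xi c_\alpha^2}{V_\alpha^2}.\tag{5}$$

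For an arc $\alpha$ in account $j$ of link $e$, the derivatives are

$$\begin{aligned}\partial_\alpha\ln V_\alpha&=\frac{c_\alpha}{V_\alpha},&\partial_\alpha\ln V_j&=\Big(\frac{V_\alpha}{V_j}\Big)^p\partial_\alpha\ln V_\alpha,\\ \partial_\alpha\ln V_e&=\frac{V_j}{V_e}\,\partial_\alpha\ln V_j,\qquad&\partial_\alpha\ln V&=\Big(\frac{V_e}{V}\Big)^p\partial_\alpha\ln V_e.\end{aligned}\tag{6}$$

The terms $\nu=\{\alpha\}$ and $\nu=\mathcal A$ of (5) give, respectively,

$$\ell_\alpha\ge c_\alpha/V_\alpha,\qquad 0\le a_\alpha\le(11/\theta)\,\ell_\alpha.\tag{7}$$

We use $\ell$ as the vector of arc lengths. The next lemma shows that a flow far from optimal has a steep descent direction with respect to these lengths.

**Lemma 4.** *If $x$ is a positive flow with $V(x)>\exp(4\theta)\eta^*$, then some nonzero circulation $\Delta$ satisfies $\langle g(x),\Delta\rangle\le-\|\Delta\|_{\ell(x)}$.*

*Proof:* Let $y=\operatorname{mix}(x^*)$ for an optimal flow $x^*$, and let $\Delta=y-x$. By (3),

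$$V(y)\le\exp(2\theta)\eta^*<\exp(-2\theta)V(x)\le(1-\theta)V(x).$$

So $\Delta\neq0$, and the convexity of $V$ gives

$$\langle a,\Delta\rangle\le(K+4N)\frac{V(y)-V(x)}{V(x)}\le-\theta K=-10N.$$

By homogeneity, $\langle\nabla\ln V_\nu(x),x\rangle=1$ for every group $\nu$. On an arc with $x_\alpha>y_\alpha$ we have $\xi/x_\alpha\le1$, since $y_\alpha\ge\xi$. Therefore

$$\sum_{\alpha:\,x_\alpha>y_\alpha}\ell_\alpha(x_\alpha-y_\alpha)\le\sum_{\alpha:\,x_\alpha>y_\alpha}\ell_\alpha x_\alpha\le\sum_\nu|\nu|+N=5N.$$

It follows that $\|\Delta\|_\ell\le\langle\ell,\Delta\rangle+10N$. Hence

$$\langle g,\Delta\rangle=\langle a,\Delta\rangle-\langle\ell,\Delta\rangle\le-10N-\|\Delta\|_\ell+10N=-\|\Delta\|_\ell.\qquad\blacksquare$$

### B. Minimum-ratio cycles

Chen, Kyng, Liu, Meierhans and Probst Gutenberg [12, Section 3] maintain an $n^{o(1)}$-approximate minimizer of $\langle\bar g,\Delta\rangle/\|\Delta\|_{\bar\ell}$ over circulations, under arbitrary changes to gradients $\bar g$ and lengths $\bar\ell$. See [17] for a recent simplification.

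The cycle in [12] consists of $n^{o(1)}$ single arcs and paths of a dynamic forest, in which each arc has $n^{o(1)}$ copies. As in [11], [12], dynamic trees [16] on this forest push flow around the cycle and detect copies with a large accumulated change. The flow on an arc is read by summing over its copies. We use this machinery in the following form.

**Fact 1** ([12], with [16])**.** *There are $\kappa=n^{-o(1)}\le1/2$ and a deterministic data structure for multigraphs with at most $n$ arcs, with the following behavior. It stores vectors $x$, $\bar g$, $\bar\ell$ and a threshold $\delta$. The lengths and $\delta$ lie between $n^{-O(1)}$ and $n^{O(1)}$, and $|\bar g_\alpha|\le n^{O(1)}$. It has three operations.*

- *$\mathrm{Read}(\alpha)$ returns $x_\alpha$. Let $\tilde x_\alpha$ be the value last read, initially the starting value.*
- *$\mathrm{Update}(\alpha)$, called directly after $\mathrm{Read}(\alpha)$, replaces $\bar g_\alpha$ and $\bar\ell_\alpha$.*
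- *$\mathrm{Step}()$ either certifies that no nonzero circulation has $\langle\bar g,\Delta\rangle\le-\frac14\|\Delta\|_{\bar\ell}$, or adds to $x$ a circulation $\Delta$ with $\langle\bar g,\Delta\rangle=-\kappa\delta$ and $\|\Delta\|_{\bar\ell}\le\delta$. In the second case, it reports a set of arcs that includes every $\alpha$ with $\bar\ell_\alpha|x_\alpha-\tilde x_\alpha|>\delta$.*

*If every reported arc is read before the next step, then $T$ steps report $Tn^{o(1)}$ arcs in total, and $Q$ operations take time $(n+Q)n^{o(1)}$.*

### C. Descent with delayed updates

Changing one arc changes $V$, and hence every entry of $g$. Algorithm 1 therefore keeps a stored value $\bar V_\nu$ for each group and refreshes it only after it has drifted. The vectors $\bar a$, $\bar\ell$ and $\bar g=\bar a-\bar\ell$ are given by (5) and (6) with $\bar V_\nu$ in place of $V_\nu$. The inequalities (7) also hold for the stored quantities.

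**Algorithm 1: One stage, with input flow $x$ and accuracy $\theta$**

1. Set $\delta=\kappa\theta/(1000p)$, $x\leftarrow\operatorname{mix}(x)$, $\tilde x\leftarrow x$, and $\bar V_\nu\leftarrow V_\nu(x)$ for all $\nu$. Initialize the data structure.
2. Call $\mathrm{Step}()$. If it gives a certificate, return $x$.
3. For each reported arc $\alpha$, set $\tilde x_\alpha\leftarrow\mathrm{Read}(\alpha)$.
4. While some group $\nu$ has $|\ln(V_\nu(\tilde x)/\bar V_\nu)|>\delta$, *refresh* it:
   - Set $\bar V_\nu\leftarrow V_\nu(\tilde x)$.
   - For each $\alpha\in\nu$, set $\tilde x_\alpha\leftarrow\mathrm{Read}(\alpha)$ and call $\mathrm{Update}(\alpha)$ with the new $\bar g_\alpha$ and $\bar\ell_\alpha$.
5. Go to line 2.

We first show that the stored gradients and lengths are accurate.

**Lemma 5.** *At a call of $\mathrm{Step}$, let*

$$\mathcal B=\{y:\ \bar\ell_\alpha|y_\alpha-\tilde x_\alpha|\le2\delta\ \ \forall\alpha\}.$$

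*This box contains $\tilde x$ and $x$, and it contains $x+\Delta$ if the call adds $\Delta$. Every $y\in\mathcal B$ is positive and satisfies*

$$\tfrac12\bar\ell_\alpha\le\ell_\alpha(y)\le2\bar\ell_\alpha,\qquad|g_\alpha(y)-\bar g_\alpha|\le\tfrac\kappa2\bar\ell_\alpha\qquad\forall\alpha.\tag{8}$$

*Proof:* By induction over the calls, $\tilde x$ is positive. At each call, line 1 or line 4 has ensured that $|\ln(V_\nu(\tilde x)/\bar V_\nu)|\le\delta$ for all $\nu$, and that $\bar g$ and $\bar\ell$ agree with the stored values.

An arc read since the previous step has $\tilde x_\alpha=x_\alpha$, as does every arc at the first call. Any other arc was neither reported nor updated after that step. So $\bar\ell_\alpha|x_\alpha-\tilde x_\alpha|\le\delta$ for all arcs. Together with $\|\Delta\|_{\bar\ell}\le\delta$, this gives the containments.

By (7), $\bar\ell_\alpha\ge\exp(-\delta)/\tilde x_\alpha$. Hence each $y\in\mathcal B$ is positive, and $|\ln(y_\alpha/\tilde x_\alpha)|\le3\delta$. Monotonicity and homogeneity then give $|\ln(V_\nu(y)/\bar V_\nu)|\le4\delta$ for all $\nu$.

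By (6), each term of (5) is a positive monomial in the group values, and the absolute values of its exponents sum to at most $4p$. So $a_\alpha(y)$ and $\ell_\alpha(y)$ are within a factor $\exp(16p\delta)\le1+32p\delta\le2$ of $\bar a_\alpha$ and $\bar\ell_\alpha$. Using (7) again,

$$|g_\alpha(y)-\bar g_\alpha|\le32p\delta(\bar a_\alpha+\bar\ell_\alpha)\le\frac{384p\delta}{\theta}\,\bar\ell_\alpha\le\frac\kappa2\,\bar\ell_\alpha.\qquad\blacksquare$$

The next lemma explains the weights $|\nu|$ in (4). A single refresh may touch every arc, yet the average cost per step is constant.

**Lemma 6.** *The executions of line 4 that follow the first $T$ steps terminate, and together they call $\mathrm{Update}$ at most $2T$ times.*

*Proof:* Give a read that changes $\tilde x$ from $y$ to $y'$ the charge

$$\sum_\nu|\nu|\,\big|\ln V_\nu(y')-\ln V_\nu(y)\big|.$$

A refresh of $\nu$ makes $|\nu|$ updates. It occurs only after $\ln V_\nu(\tilde x)$ has moved by more than $\delta$ since $\bar V_\nu$ was last set. So the number of updates is at most the total charge divided by $\delta$.

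Consider a read of $\alpha$, and take $\mathcal B$ and $\bar\ell$ from the most recent call of Step. Each coordinate of $y$ and $y'$ is either the value of $\tilde x$ at that call or the current flow. Hence the segment from $y$ to $y'$ lies in $\mathcal B$. On this segment the derivatives $\partial_\alpha\ln V_\nu$ are nonnegative, and (5) and (8) give

$$\sum_\nu|\nu|\,\partial_\alpha\ln V_\nu\le\ell_\alpha\le2\bar\ell_\alpha.$$

The charge is therefore at most $2\bar\ell_\alpha|y'_\alpha-y_\alpha|$.

The length of $\alpha$ changes only directly after a read of $\alpha$. It was thus equal to $\bar\ell_\alpha$ in all steps since the previous read, or since the start if there was none. The charge is at most the sum of $2\bar\ell_\alpha|\Delta_\alpha|$ over those steps. Each pair of a step and an arc is counted at most once, and each step has $\|\Delta\|_{\bar\ell}\le\delta$. So the total charge is at most $2\delta T$. ■

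**Lemma 7.** *Suppose the input of Algorithm 1 satisfies $\ln(U(x)/\eta^*)=O(\theta\log n)$. Then the algorithm runs in time $n^{1+o(1)}\theta^{-2}$ and returns a flow of value at most $\exp(4\theta)\eta^*$.*

*Proof:* By Lemma 5, $x$ remains a positive flow. Suppose that $V(x)>\exp(4\theta)\eta^*$ at a call of Step. By (8), the circulation of Lemma 4 satisfies

$$\langle\bar g,\Delta\rangle\le-\|\Delta\|_{\ell(x)}+\tfrac\kappa2\|\Delta\|_{\bar\ell}\le-\tfrac14\|\Delta\|_{\bar\ell},$$

so the call cannot give a certificate. The returned flow therefore has $U(x)\le V(x)\le\exp(4\theta)\eta^*$.

We next count steps. After line 1, the hypothesis and (3) give $\ln(V/\eta^*)=O(\theta\log n)$. Also $V\le n^{O(1)}$, $V_\nu\ge\xi\min_\alpha c_\alpha\ge n^{-O(1)}$ and $x_\alpha\ge\xi$. So $\Psi=O(N\log n)$ initially. When a step adds $\Delta$, integrating (8) along the segment gives

$$\Psi(x+\Delta)-\Psi(x)\le\langle\bar g,\Delta\rangle+\tfrac\kappa2\|\Delta\|_{\bar\ell}\le-\tfrac{\kappa\delta}2 .$$

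Since $\Psi\ge0$, the number of steps is

$$T=O\Big(\frac{N\log n}{\kappa\delta}\Big)=O\Big(\frac{N\log^2n}{\kappa^2\theta^2}\Big).$$

We now check the range conditions of Fact 1. Each of the three terms of (4) stays $O(N\log n)$. The first gives $x_\alpha\le V/c_\alpha\le n^{O(1)}$, and the third gives $x_\alpha\ge n^{-O(1)}$. By (5) and (6),

$$1/x_\alpha\le\ell_\alpha(x)\le4N/x_\alpha+\xi/x_\alpha^2.$$

The stored group values are always within a factor $\exp(O(\delta))$ of $V_\nu(x)$. The stored lengths are thus within a constant factor of $\ell(x)$, and (7) bounds the gradients.

By Lemma 6 and Fact 1, the loop makes $Tn^{o(1)}$ operations. A read changes only four values $V_\nu(\tilde x)$. Keeping their sums in balanced trees, we recompute and test them in time $O(\log n)$. The total time is $(n+T)n^{o(1)}$. ■

### D. Near-optimal oblivious routing

**Theorem 3.** *Let $0<\varepsilon\le1$. Consider a nested flow instance with at most $n$ arcs, and suppose that its coefficients, its nonzero $|b_i|$ and $\varepsilon$ lie between $n^{-O(1)}$ and $n^{O(1)}$. A flow within a factor $1+\varepsilon$ of optimal can be computed deterministically in time $n^{1+o(1)}\varepsilon^{-2}$.*

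*Proof:* Run Algorithm 1 with $\theta=1/4,1/8,\dots$, and stop after the first stage with $\theta\le\varepsilon/8$. The first stage starts from $x^\circ$, for which $\ln(U/\eta^*)\le\ln R=O(\log n)$. Each later stage starts from the preceding output, for which $\ln(U/\eta^*)\le8\theta$. So Lemma 7 applies to every stage. The times form a geometric series, and the last output has value at most $\exp(\varepsilon/2)\eta^*\le(1+\varepsilon)\eta^*$. ■

**Theorem 4 (main result).** *Let $0<\varepsilon\le1$, and consider any network and traffic set of Section II with polynomially bounded data. Let $N\le M$ be the size of the quotient in Theorem 2.*

1. *A routing $f$ with $\eta(f)\le(1+\varepsilon)\eta^*$ can be computed deterministically in time*
$$O(M\log M)+(N+|\mathcal N|)^{1+o(1)}\varepsilon^{-2}\ \le\ M^{1+o(1)}\varepsilon^{-2}.$$
2. *In the hose model, suppose generators $\hat\Phi$ of a group of automorphisms are given. Then such a routing, described by the flows of the representative commodities $\hat{\mathcal C}$, can be computed deterministically in time*
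$$O(|\hat\Phi||\mathcal H||\mathcal L|)+(|\hat{\mathcal C}||\mathcal L|)^{1+o(1)}\varepsilon^{-2}.$$

*Proof:* For the first part, build the quotient of Theorem 2. Its supplies and coefficients are polynomially bounded in $|\mathcal N|$, because all class sizes are. Apply Theorem 3 with $n=N+|\mathcal N|$. Lemma 2 and Theorem 1 convert the result into a routing in time $O(M)$. The inequality uses $|\mathcal N|\le2|\mathcal L|\le2M$.

For the second part, apply Theorem 3 to the instance of Lemma 3 with $n=2|\hat{\mathcal C}||\mathcal L|\ge|\mathcal N|$. ■

Consider a bounded-degree network in which all $h$ nodes send hose traffic, and fix $\varepsilon$. Theorem 4 takes time $h^{3+o(1)}$ without any symmetry. It takes time $h^{2+o(1)}$ given $h^{o(1)}$ generators of a node-transitive group. The program of [1] can have order $h^3$ and $h^2$ variables in these two cases, so even a quadratic-time solver would take order $h^6$ and $h^4$.

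## VI. Evaluation

The evaluation is analytical. It compares the size of the quotient with that of the program in [1], and the running time with the size of the output.

### A. Number of variables

A Steiner triple system on $q$ points is a family of three-point blocks in which every two points share exactly one block. Form a network with one node per point and one per block, all routing-capable. Join each block to its points by unit links in both directions. The points form $\mathcal H$ and have $H_u=1$.

Systems with no nontrivial automorphism exist for infinitely many $q$ [18]. For these, the program of [1] keeps all $|\mathcal C||\mathcal L|=q^2(q-1)^2$ share variables.

**Proposition 1.** *For the network of any Steiner triple system, $N=O(1)$.*

*Proof:* We may assume $q>7$. In the component of commodity $(u,v)$, let $w$ be the third point of the block through $u$ and $v$. Label each point by its role: $u$, $v$, $w$ or other. Label each block by the roles among $u,v,w$ that it contains, which are none, one or all three. Classify the elements as follows.

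- A vertex is classified by its label.
- An arc is classified by the labels of its tail and head and by its kind, sending or receiving.
- A link is classified by whether it enters or leaves a block.
- An account of node $s$, on a link between point $i$ and block $B$, is classified by its link class, its kind and its position. The positions are $s=i$, $s\in B\setminus\{i\}$ and $s\notin B$.

There are $O(1)$ classes, and $b$ and $c$ are constant on them. The links missing from $\mathcal L^{(u,v)}$ are those that enter $u$ or leave $v$, so they remove whole classes.

Each of $u,v,w$ lies in the block $\{u,v,w\}$ and in $(q-3)/2$ blocks with its own single label. Every other point lies in one block of each single label and in $(q-7)/2$ blocks with the empty label. The label of a block determines the labels of its points. This proves condition 2 of Definition 2 for tails and heads. A link has $1$, $2$ and $q-3$ nodes $s$ in the three positions, which proves it for the map from accounts to links.

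The class of an arc determines the class of its account. The arcs of an account of $s$ are indexed by the other endpoint $s'$ of the commodity, and $s'\mapsto w$ is a bijection on the points other than $s$. The class of such an arc is determined by the following cases.

- If $s=i$, the cases $s'\in B$ and $s'\notin B$ occur $2$ and $q-3$ times.
- If $s\in B\setminus\{i\}$, the cases $s'=i$, $w=i$ and $s'\notin B$ occur $1$, $1$ and $q-3$ times.
- If $s\notin B$, the cases $s'=i$, $s'\in B\setminus\{i\}$, $w=i$, $w\in B\setminus\{i\}$ and none of these occur $1,2,1,2$ and $q-7$ times.

These counts depend only on the class of the account. Hence the partition is equitable. ■

On these networks, Theorem 2 gives an exactly optimal routing in time $O(M\log M)$.

### B. Computation time and forwarding rules

Each nonzero share corresponds to a nonzero split weight in the ungrouped forwarding rules of [1]. We show that near-optimal routings can need almost $M$ of them. The proof is a fractional argument in the spirit of Borodin and Hopcroft [19].

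**Proposition 2.** *Consider hose traffic on the $d$-dimensional hypercube with unit links in both directions. Let all $h=2^d$ nodes be routing-capable, with capacities in $[1,2]$. Every routing with $\eta(f)\le2\eta^*$ has at least*

$$\frac{h(h-1)^2}{2(1+4d)^2}=\Omega\Big(\frac M{\log^3M}\Big)$$

*nonzero shares.*

*Proof:* Route through a uniformly random intermediate node along bit-fixing paths [20], and remove cycles. Each link lies on $h/2$ of the $h^2$ bit-fixing paths, so each of the two phases loads it by at most $1$. Hence $\eta^*\le2$.

Thus $f$ has congestion at most $4$, also for the smaller traffic set with unit node capacities. Apply Lemma 1 to that set. It splits each share $f_e^{uv}$ into a sending part at most $\beta_e^u$ and a receiving part at most $\gamma^v_e$, where $\beta,\gamma\ge0$ and $\sum_u(\beta^u_e+\gamma_e^u)\le4$. For each node $i$, put

$$P_i^u=\mathbb I[i=u]+\sum_{e\text{ into }i}\beta^u_e,\qquad Q_i^v=\mathbb I[i=v]+\sum_{e\text{ out of }i}\gamma^v_e,$$

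where $\mathbb I$ is the indicator function. Both $\sum_uP^u_i$ and $\sum_vQ_i^v$ are at most $D=1+4d$.

Fix a commodity $(u,v)$ with $s_{uv}$ nonzero shares. Decompose its split flow into cycles and paths, the paths having total weight one. Assign each path to the tail of its first receiving arc, or to $v$ if it has none. Let $\omega_i$ be the weight assigned to node $i$.

A path assigned to $i$ starts there or enters by a sending arc, so $\omega_i\le P^u_i$. It ends there or leaves by a receiving arc, so $\omega_i\le Q^v_i$. At most $2s_{uv}$ nodes have $\omega_i>0$. The Cauchy–Schwarz inequality gives

$$1=\Big(\sum_i\omega_i\Big)^2\le2s_{uv}\sum_iP^u_iQ^v_i .$$

Summing over commodities yields $\sum_{(u,v)}1/s_{uv}\le2hD^2$. A second use of Cauchy–Schwarz gives $\sum_{(u,v)}s_{uv}\ge|\mathcal C|^2/(2hD^2)$. Finally, $|\mathcal C|=h(h-1)$ and $M=2h^2(h-1)d$. ■

For fixed $\varepsilon\le1$, the bound $M^{1+o(1)}$ of Theorem 4 is therefore worst-case optimal, up to the $o(1)$, among algorithms that list the nonzero shares. Choosing distinct node capacities shows that this also holds on networks with no nontrivial automorphism.

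## VII. Conclusion

Oblivious routing under packing constraints on traffic is a single-commodity flow problem with a max–sum–max objective. The problem reduces exactly along any equitable partition, which extends the automorphism theorem of [1]. For polynomially bounded data, the reduced problem can be solved within a factor $1+\varepsilon$ in time $(N+|\mathcal N|)^{1+o(1)}\varepsilon^{-2}$.

The bound is asymptotic. It inherits a large subpolynomial factor from the cycle data structure, and we have not implemented the algorithm. Open directions include a practical implementation and an $\varepsilon^{-1}$ dependence on the accuracy, which is known for a single fixed traffic matrix [9].
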